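# Worst-case complexity of global optimization with unequal Lipschitz constants of the partial derivatives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper considers the minimization over the unit cube in $\mathbb R^N$ of functions whose partial derivatives have known Lipschitz constants $L_1\le\dots\le L_N$. For fixed $N$ and accuracy $\varepsilon\le L_1^2/L_N$, the worst-case number of trials of the best deterministic method is estimated uniformly in these constants. For $N=2k+1$ its order is $L_1\cdots L_k\sqrt{L_{k+1}}\,\varepsilon^{-N/2}$, so the $k$ largest constants play no role. For $N=2k$ it equals $L_1\cdots L_k\,\lambda^{k+1}\varepsilon^{-k}$ within a factor $O(\log^k\lambda)$, where $\lambda=2+\log_2(L_{k+1}/L_k)$. The upper bounds use function values only, and the lower bounds allow derivatives of all orders. The classical nested reduction scheme needs on the order of $\sqrt{L_1\cdots L_N}\,\varepsilon^{-N/2}$ trials. The lower-bound construction also determines the power of the logarithm in the uniform recovery, from point values, of bivariate functions with a bounded mixed derivative.

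**KEYWORDS**

Multiextremal optimization; Lipschitz derivatives; dimensionality reduction; lower complexity bounds; sparse grids; small ball inequality

## 1. Introduction

Consider the global optimization problem

$$\varphi^*=\min\{\varphi(y):y\in D\},\qquad D=[0,1]^N. \tag{1}$$

When $\varphi$ is expensive to compute, the cost of a method is measured by the number of its evaluations, called *trials*. A finite number of trials guarantees an accuracy only under some prior assumption on $\varphi$. Gergel and Goryachih [6], following [5], assign a separate Lipschitz constant to each partial derivative:

$$|\partial_i\varphi(y')-\partial_i\varphi(y'')|\le L_i\|y'-y''\|,\qquad y',y''\in D,\quad 1\le i\le N, \tag{2}$$

where the norm is Euclidean. Let $\mathcal F$ be the class of continuously differentiable functions satisfying (2). The variables are numbered so that $0<L_1\le\dots\le L_N$.

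The method of [6] combines the nested reduction scheme [7,13] with a one-dimensional algorithm that estimates derivatives from earlier trials. This paper asks how far such a method can be from the best possible one on the class $\mathcal F$.

The following model is used. A method is deterministic, knows the constants $L_i$, chooses its trials adaptively, and returns one of its trial points $\widehat y$. It has accuracy $\varepsilon$ if $\varphi(\widehat y)\le\varphi^*+\varepsilon$ for every $\varphi$ in the class. Let $n(\mathcal F,\varepsilon)$ be the least worst-case number of trials of such a method.

In all upper bounds, a trial gives only a function value. In all lower bounds, it may give any information determined by $\varphi$ in an arbitrarily small neighbourhood of the trial point. Logarithms are binary. The positive constants $c,C$, and those implied by $\asymp$, depend only on $N$.

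For equal constants $L_i=L$, the order $(L/\varepsilon)^{N/2}$ is classical [9,10]. For unequal constants, a tensor grid gives the order $\prod_i(L_i/\varepsilon)^{1/2}$. However, (2) bounds a mixed derivative $\partial_i\partial_j\varphi$ by the *smaller* of $L_i$ and $L_j$, and the nested scheme makes no use of this. Put

$$P(\varepsilon)=\prod_{i=1}^N\left(\frac{\min(L_i,L_{N+1-i})}{\varepsilon}\right)^{1/2},\qquad \lambda=2+\log\frac{L_+}{L_-}, \tag{3}$$

where $L_-=L_{\lceil N/2\rceil}$ and $L_+=L_{\lfloor N/2\rfloor+1}$ are the two medians of the constants. The main result is that, for $0<\varepsilon\le L_1^2/L_N$,

$$c\,P(\varepsilon)\,\frac{\lambda^{1+N/2}}{(\log\lambda)^{N/2}}\ \le\ n(\mathcal F,\varepsilon)\ \le\ C\,P(\varepsilon)\,\lambda^{1+N/2}. \tag{4}$$

For odd $N$ one has $\lambda=2$, so (4) gives the exact order. For even $N$ it gives the exact power of $\lambda$, and the remaining gap is a power of $\log\lambda$.

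The closest earlier results belong to approximation theory. On symmetric convex classes, minimization is essentially as hard as uniform recovery [10,17]. Sparse grids were introduced by Smolyak [12], optimized for particular norms in [2], and applied to global search in [11]. For a fixed class defined by several mixed derivatives, the approximation exponent is given by a linear program [3,4]. The algorithm below follows this approach, and its analysis keeps track of all the constants $L_i$. The recent instance-dependent bounds of [1,18] concern a single Lipschitz constant of $\varphi$ itself and do not cover (2).

The main difficulty is the lower bound for even $N$. For $N=2$ it is closely related to the uniform recovery, from $n$ values, of a function with $|\partial_1\partial_2\varphi|\le1$. Sparse grids give the error $O(n^{-1}\log^2n)$. The best earlier lower bound known to the author is $n^{-1}\log^{3/2}n$, which is the order of the Kolmogorov widths [16] (see [4]). The construction given here yields $n^{-1}\log^2n/\log\log n$. It uses Temlyakov's Riesz-product proof [15] of Talagrand's small ball inequality [14], together with the partial colouring theorem of Lovett and Meka [8].

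Section 2 describes the algorithm, and Section 3 proves the upper bound in (4). Section 4 contains the lower bounds. Section 5 compares these results with the nested scheme, including the case where some partial derivatives do not exist.

## 2. Global optimization algorithm on a family of anisotropic grids

For an integer $m\ge0$, let $U^i_m$ denote piecewise linear interpolation in the variable $y_i$ with step $2^{-m}$. These operators commute, have norm one in the uniform norm, and satisfy $U^i_mU^i_l=U^i_{\min(m,l)}$. For a vector $m=(m_1,\dots,m_N)$ put $U_m=\prod_iU^i_{m_i}$, and let $V_t=U_{(t,\dots,t)}$.

The algorithm consists of the following rules.

**Rule 1.** Put $\eta=\varepsilon/(40N^3\lambda)$. Let $T\ge0$ be the least integer such that $NL_N4^{-T}\le\varepsilon$.

**Rule 2.** For $0\le t\le T$, let $d_t$ be the distance from $t$ to the segment

$$\left[\tfrac12\log(L_-/\eta),\ \tfrac12\log(L_+/\eta)\right], \tag{5}$$

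and put $\eta_t=\eta\,2^{-d_t/(2N)}$.

**Rule 3.** For $0\le t\le T$ and $1\le i\le N$, put

$$m_i(t)=\min\Big(t,\ \min\{m\in\mathbb Z:m\ge0,\ L_i2^{-m-t}\le\eta_t\}\Big). \tag{6}$$

For each $t$, make trials at all nodes of the tensor grid with steps $2^{-m_1(t)},\dots,2^{-m_N(t)}$.

**Rule 4.** Construct the function

$$S\varphi=V_0\varphi+\sum_{t=1}^TU_{m(t)}(V_t-V_{t-1})\varphi. \tag{7}$$

Make the last trial at a global minimizer of $S\varphi$ and return this point.

**Notes.** 1. The $t$th term of (7) uses only nodes of the $t$th grid. Minimizing $S\varphi$ needs no further trials, and its arithmetic cost is not counted.

2. As $t$ grows, the grids become finer in the variables with large constants and coarser in those with small constants.

## 3. Accuracy and number of trials

The analysis rests on an interpolation estimate that involves only one partial derivative.

**Lemma 3.1:** *Let $\varphi$ be continuous, and let $\partial_i\varphi$ exist and be $L_i$-Lipschitz. Then, for every $j$ and $0\le m\le l$,*

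$$\|(\mathrm{Id}-U^i_m)(\mathrm{Id}-U^j_l)\varphi\|_\infty\le L_i2^{-m-l}.$$

**Proof:** Linear interpolation with step $h$ of an $A$-Lipschitz function has error at most $Ah$.

If $j\ne i$, the function $g=(\mathrm{Id}-U^j_l)\varphi$ has the derivative $\partial_ig=(\mathrm{Id}-U^j_l)\partial_i\varphi$. This derivative is bounded by $L_i2^{-l}$, and interpolating $g$ in $y_i$ gives the claim.

If $j=i$, the operator equals $\mathrm{Id}-U^i_l$, and the error is at most $L_i4^{-l}/8$. ■

**Theorem 3.2:** *Let $0<\varepsilon\le L_1^2/L_N$. The algorithm has accuracy $\varepsilon$ on $\mathcal F$ and makes at most $CP(\varepsilon)\lambda^{1+N/2}$ trials.*

**Proof:** By (7),

$$\varphi-S\varphi=(\mathrm{Id}-V_T)\varphi+\sum_{t=1}^T(\mathrm{Id}-U_{m(t)})(V_t-V_{t-1})\varphi. \tag{8}$$

The first term has norm at most $NL_N4^{-T}/8\le\varepsilon/4$. The operator in the $t$th summand equals

$$V_t\Big(\mathrm{Id}-\prod_{i:\,m_i(t)<t}U^i_{m_i(t)}\Big)\Big(\mathrm{Id}-\prod_jU^j_{t-1}\Big).$$

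Expand both brackets by telescoping. This gives at most $N^2$ terms. Each is an operator of norm at most one times $(\mathrm{Id}-U^i_{m_i(t)})(\mathrm{Id}-U^j_{t-1})$, where $m_i(t)<t$. By Lemma 3.1 and (6), the $t$th summand has norm at most $2N^2\eta_t$.

The segment (5) contains at most $\lambda/2$ integers. Hence

$$\sum_t2^{-d_t/(2N)}\le\frac\lambda2+\frac{2}{1-2^{-1/(2N)}}\le\frac\lambda2+8N\le5N\lambda. \tag{9}$$

The sum in (8) therefore has norm at most $10N^3\lambda\eta=\varepsilon/4$. Thus $\|\varphi-S\varphi\|_\infty\le\varepsilon/2$, which proves the accuracy.

It remains to count the trials. The restriction on $\varepsilon$ gives

$$2^T\le C\sqrt{L_N/\varepsilon}\le CL_1/\varepsilon. \tag{10}$$

Consequently $L_i2^{-t}/\eta_t\ge c$ for $t\le T$, and

$$2^{m_i(t)}+1\le C\min(2^t,L_i2^{-t}/\eta_t).$$

So the $t$th grid has at most $C2^{d_t/2}Q(t)$ nodes, where

$$Q(t)=\prod_{i=1}^N\min(2^t,L_i2^{-t}/\eta).$$

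The product of the factors numbered $i$ and $N+1-i$ is at most $\min(L_i,L_{N+1-i})/\eta$. Hence $Q(t)\le P(\eta)$ for all real $t$.

The function $\log Q(t)$ is piecewise linear, with slope

$$\#\{i:L_i>\eta4^t\}-\#\{i:L_i<\eta4^t\}.$$

This slope is at least $1$ to the left of the segment (5) and at most $-1$ to its right. It follows that $Q(t)\le2^{-d_t}P(\eta)$. By (9), the total number of trials is at most

$$1+CP(\eta)\sum_t2^{-d_t/2}\le C\lambda P(\eta)\le C\lambda^{1+N/2}P(\varepsilon).\qquad■$$

## 4. Lower bounds

All lower bounds use the usual adversary argument [9,10]. Let $X$ be the set of trials that a method makes on $\varphi\equiv0$. If a function vanishes in a neighbourhood of $X$, the method runs on it in the same way and returns a point with value zero. Thus, if the method has accuracy $\varepsilon$, no such function in the class can have a minimum below $-\varepsilon$.

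A smooth function belongs to $\mathcal F$ whenever

$$\sqrt N\,|\partial_i\partial_j\varphi|\le\min(L_i,L_j),\qquad 1\le i,j\le N. \tag{11}$$

**Theorem 4.1:** *For every $\varepsilon>0$, $n(\mathcal F,\varepsilon)\ge cP(\varepsilon)$.*

**Proof:** For a constant $A$, put $h_i=A\sqrt{\varepsilon/L_-}\,\max(1,L_-/L_i)$. Then

$$h_ih_j\ge\frac{A^2\varepsilon}{\min(L_i,L_j)},\qquad\prod_ih_i=\frac{A^N}{P(\varepsilon)}.$$

Consider the disjoint open boxes with sides $h_i$ centred at the points of $D\cap\prod_ih_i\mathbb Z$. There are at least $A^{-N}P(\varepsilon)$ of them. If $|X|$ is smaller than this, one box contains no trial.

Rescale a fixed smooth bump to this box so that its value at the centre is $-2\varepsilon$. Its second derivatives are bounded by $C\varepsilon/(h_ih_j)$. Hence (11) holds when $A=A(N)$ is large enough. ■

This proves the lower bound in (4) for odd $N$. For even $N$, boxes of about $\lambda$ different shapes are equally useful to the adversary, which offers two gains. More shapes give more free parameters with which to vanish on $X$. Bumps of different shapes can also be added at one point to make a deeper minimum. The task is to obtain both gains without letting the mixed derivatives add up as well.

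The following published result is used. It is the main partial colouring lemma of [8], with starting point zero and with the approximation parameter tending to zero.

**Lemma 4.2 (Lovett and Meka):** *Let $w_1,\dots,w_r\in\mathbb R^q$ and $\tau_1,\dots,\tau_r\ge0$ satisfy $\sum_j\exp(-\tau_j^2/16)\le q/16$. Then there is $\xi\in[-1,1]^q$ such that $|\langle\xi,w_j\rangle|\le\tau_j\|w_j\|_2$ for all $j$, and at least $q/2$ coordinates of $\xi$ equal $\pm1$.*

The main construction is contained in the next lemma. Points of $\mathbb R^{2k}$ are written as $(u,v)$ with $u,v\in\mathbb R^k$.

**Lemma 4.3:** *For every $k\ge1$ there are an integer $K\ge2$ and positive constants $c_0,C_0,\mu_0$ with the following property. Let $\mu\ge\mu_0$ be an integer, and let $X\subset[0,1]^{2k}$ have at most $\mu K^{k\mu}/64$ points. Then there is an infinitely differentiable function $g$, compactly supported in $(0,1)^{2k}$ and vanishing in a neighbourhood of $X$, such that*

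$$|g|\le\mu,\qquad\max g\ge c_0\mu,\qquad|\partial_{u_i}\partial_{v_j}g|\le C_0K^\mu\log\mu\quad(1\le i,j\le k), \tag{12}$$

*and all second derivatives of $g$ are bounded by $K^{3\mu}$.*

**Proof:** In this proof, distances between points are measured in the maximum norm, and $\mu$ is assumed large in terms of $k$.

Fix a smooth $1$-Lipschitz function $b\not\equiv0$ on $\mathbb R^k$, supported in $[1/4,3/4]^k$, with $\int b=0$. Put $\beta=\int b^2$, and fix an integer $K\ge64/\beta^2$. Let $\bar b$ be obtained by averaging $b$ over the cubes of the uniform partition with side $1/K$. Then

$$|b|,|\bar b|\le1,\qquad|b-\bar b|\le1/K,\qquad\int\bar b=0,\qquad\int\bar b^2\ge\beta-K^{-2}\ge\beta/2.$$

For a cube $I$, let $b_I$ and $\bar b_I$ be these functions transferred from the unit cube to $I$ by translation and dilation of the argument.

A *box of type $s$*, $1\le s\le\mu$, is a product $R=I\times J$. Here $I$ and $J$ are open cubes of the uniform partitions of $[0,1]^k$ with sides $K^{-s}$ and $K^{s-\mu}$, respectively. There are $B=K^{k\mu}$ disjoint boxes of each type, and $q=\mu B$ boxes in all. Put

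$$H_R(u,v)=\bar b_I(u)\bar b_J(v),\qquad H(z)=(H_R(z))_R\in\mathbb R^q.$$

All the functions $H_R$ are constant on the cubes of the uniform partition of $[0,1]^{2k}$ with side $K^{-\mu-1}$. Let $Z$ be the set of centres of these cubes.

*Step 1. A small ball inequality.* For every $\xi\in[-1,1]^q$,

$$\max_{z\in Z}\langle\xi,H(z)\rangle\ge\frac{\beta^2}{4B}\|\xi\|_2^2. \tag{13}$$

This is proved by the Riesz-product argument of [15]. Let $F_s=\sum\xi_RH_R$, where the sum is over the boxes of type $s$. Then $|F_s|\le1$.

Consider a product of functions $F_s$ in which the largest index $s$ occurs once. For fixed $v$, that factor has mean zero in $u$ on every partition cube of side $K^{-s}$, and the other factors are constant there. So the product has integral zero. The same holds if the smallest index occurs once, by integrating in $v$.

Put $W=\prod_s(1+F_s)\ge0$. Expanding the product and using these two observations gives $\int W=1$ and $\int WF_s=\int F_s^2$. Hence

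$$\max_Z\sum_sF_s\ge\int W\sum_sF_s=\frac1B\Big(\int\bar b^2\Big)^2\|\xi\|_2^2,$$

which implies (13).

*Step 2. Bumps that are constant near the trials.* Call a box *crowded* if it contains more than $\mu^2$ points of $X$. There are at most $|X|/\mu$ crowded boxes.

Put $\delta=\mu^{-3}$. For an uncrowded box $R=I\times J$, consider the numbers $b_I(u)$ and $b_J(v)$ with $(u,v)\in X\cap R$. Mark every interval $[l\delta,(l+1)\delta]$, $l\in\mathbb Z$, whose distance from one of these numbers is less than $\delta$. At most $6\mu^2$ intervals are marked.

Let $\chi_R$ be the continuous function with $\chi_R(0)=0$, slope $0$ on the marked intervals, and slope $1$ elsewhere. Then $|\chi_R(t)-t|\le6/\mu$. Put

$$\psi_R(u,v)=\chi_R(b_I(u))\,\chi_R(b_J(v)).$$

Let $E\subset\mathbb R^q$ be the subspace defined by

$$\alpha_R=0\quad(R\text{ crowded}),\qquad\sum_{R\text{ uncrowded}}\alpha_R\psi_R(x)=0\quad(x\in X). \tag{14}$$

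There are at most $2|X|\le q/32$ equations in (14).

*Step 3. A coefficient vector with few large entries.* There are $z\in Z$ and $\alpha\in E$ such that

$$\|\alpha\|_\infty\le1,\qquad\|\alpha\|_2\le\mu,\qquad\langle\alpha,H(z)\rangle\ge\beta^2\mu/8. \tag{15}$$

To see this, equip $\mathbb R^q$ with the norm $\max(\|\alpha\|_\infty,\|\alpha\|_2/\mu)$. The dual norm of a vector is the minimum of $\|w\|_1+\mu\|w'\|_2$ over its decompositions $w+w'$.

Let $\nu_z$ be the norm of the functional $\langle\cdot,H(z)\rangle$ on $E$. By the Hahn–Banach theorem there are vectors $w_z,w_z'$ with

$$\langle\alpha,H(z)\rangle=\langle\alpha,w_z+w'_z\rangle\quad(\alpha\in E),\qquad\|w_z\|_1+\mu\|w_z'\|_2=\nu_z.$$

Apply Lemma 4.2 to the coefficient vectors of the equations (14), with threshold $0$, and to the vectors $w'_z$, $z\in Z$, with threshold $\mu$. Its hypothesis holds because

$$q/32+K^{2k(\mu+1)}e^{-\mu^2/16}\le q/16$$

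for large $\mu$. The resulting vector $\xi\in E\cap[-1,1]^q$ has $\|\xi\|_2^2\ge q/2$ and satisfies $\langle\xi,H(z)\rangle\le\nu_z$ for all $z\in Z$. By (13), $\nu_z\ge\beta^2\mu/8$ for some $z$. This proves (15).

*Step 4. Separating the mixed derivatives.* Fix $z$ and $\alpha$ from (15). Call $R$ *heavy* if $|\alpha_R|>1/\mu$. There are at most $\mu^4$ heavy boxes. Put $\sigma=\lceil8\log\mu\rceil$.

Let $R=I\times J$ be an uncrowded box of type $s$. Let $G_R\subset\mathbb R$ be the union of the sets $b_I(I')$ over all heavy boxes $I'\times J'$ of type at least $s+\sigma$. Each of these sets is an interval of length at most $K^{-\sigma}\le\mu^{-8}$. So $G_R$ has measure at most $\mu^{-4}\le\delta/2$.

Define a continuous function $\widetilde\chi_R$ as follows. It agrees with $\chi_R$ at all multiples of $\delta$. Between consecutive multiples, it has slope zero on $G_R$ and one constant slope off $G_R$. Then $\widetilde\chi_R$ is nondecreasing and $2$-Lipschitz, and $|\widetilde\chi_R-\chi_R|\le\delta$. It coincides with $\chi_R$ on the marked intervals. Moreover, $\widetilde\chi_R\circ b_I$ is constant on each of the cubes $I'$ used to define $G_R$. Put

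$$g_0(u,v)=\sum_{R\text{ uncrowded}}\alpha_R\,\widetilde\chi_R(b_I(u))\,\chi_R(b_J(v)). \tag{16}$$

The term belonging to $R$ is supported in $R$, at distance at least $K^{-\mu}/4$ from its boundary. It is bounded by $1$ and is $3K^\mu$-Lipschitz. Its weak derivatives $\partial_{u_i}\partial_{v_j}$ are bounded by $2|\alpha_R|K^sK^{\mu-s}=2|\alpha_R|K^\mu$.

A point lies in at most one box of each type. Therefore $|g_0|\le\mu$, and $g_0$ is $3\mu K^\mu$-Lipschitz. For the same reason, the boxes that are not heavy contribute at most $2K^\mu$ in total to a mixed derivative.

Among the heavy boxes containing a given point, let $s^*$ be the largest type. The terms of type at most $s^*-\sigma$ do not depend on $u$ near that point. So at most $\sigma$ heavy boxes contribute, and almost everywhere

$$|\partial_{u_i}\partial_{v_j}g_0|\le2(\sigma+1)K^\mu. \tag{17}$$

*Step 5. Values and smoothing.* The two factors in each term of (16) differ from $\bar b_I$ and $\bar b_J$ by at most $\delta+6/\mu+1/K\le2/K$. By (15),

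$$g_0(z)\ge\beta^2\mu/8-4\mu/K\ge\beta^2\mu/16.$$

Put $\rho=\delta K^{-\mu}/4$, and let $x\in X$. Within distance $2\rho$ of $x$, the term belonging to $R$ equals the constant $\alpha_R\psi_R(x)$. If $x\in R$, this holds because $b_I$ and $b_J$ change by at most $\delta/2$ and so remain in marked intervals. If $x\notin R$, both quantities are zero. By (14), $g_0$ vanishes within distance $2\rho$ of $X$. It also vanishes within distance $2\rho$ of the boundary of the unit cube.

Let $g$ be the convolution of $g_0$ with a standard nonnegative mollifier of radius $\rho$. Then $g$ has the required support and vanishes near $X$. The bounds $|g|\le\mu$ and (17) are preserved, and $|g-g_0|\le3\mu K^\mu\rho\le1$. This gives (12).

Finally, all second derivatives of $g$ are bounded by $C\mu K^\mu/\rho\le C\mu^4K^{2\mu}\le K^{3\mu}$. ■

The lower bound in (4) can now be completed.

**Theorem 4.4:** *Let $N=2k$ and $0<\varepsilon\le L_1^2/L_N$. Then*

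$$n(\mathcal F,\varepsilon)\ge cP(\varepsilon)\lambda^{k+1}/(\log\lambda)^k.$$

**Proof:** Let $\mu$ be the largest integer with $K^{4\mu}\le L_{k+1}/L_k$. If $\mu$ is bounded in terms of $N$, then so is $\lambda$, and Theorem 4.1 suffices. Assume therefore that $\mu$ is large, so that $\mu\asymp\lambda$.

Put $a=A\varepsilon\mu^{-1}\log\mu$, where $A=A(N)$ is chosen below. For large $\mu$ one has $a\le\varepsilon$. Define

$$M=K^{2\mu}L_k,\qquad h=\sqrt{aK^\mu/M},\qquad h_i=\begin{cases}hM/L_i,&i\le k,\\ h,&i>k.\end{cases}$$

The largest of the numbers $h_i$ is $h_1$, and

$$h_1^2=aK^\mu M/L_1^2\le\varepsilon L_{k+1}/L_1^2\le1.$$

So $D$ contains at least $2^{-N}\prod_ih_i^{-1}=2^{-N}P(a)K^{-k\mu}$ disjoint open cells with sides $h_i$.

Suppose that $|X|\le2^{-N}\mu P(a)/64$. Then one cell contains at most $\mu K^{k\mu}/64$ trials. Map this cell onto the unit cube, with $u$ corresponding to the first $k$ variables, and apply Lemma 4.3. Let $\varphi$ be the function $-2\varepsilon g/(c_0\mu)$, transferred back to the cell and extended by zero. It vanishes near $X$, and its minimum is at most $-2\varepsilon$.

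For a suitable $A=A(N)$, the quantity $\sqrt N|\partial_i\partial_j\varphi|$ is at most

$$\begin{aligned}
aK^\mu/(h_ih_j)&=L_i, && i\le k<j,\\
aK^{3\mu}/(h_ih_j)&=L_iL_j/L_k, && i,j\le k,\\
aK^{3\mu}/h^2&=K^{4\mu}L_k\le L_{k+1}, && i,j>k.
\end{aligned}$$

In each case (11) holds, so $\varphi\in\mathcal F$. This contradicts the accuracy of the method. Hence

$$|X|\ge c\mu P(a)\ge c\mu(\mu/\log\mu)^kP(\varepsilon).\qquad■$$

The case $k=1$ of Lemma 4.3 also gives the recovery bound announced in Section 1.

**Corollary 4.5:** *For all sufficiently large $n$ and any $n$ points of $[0,1]^2$, there is a smooth function $\varphi$, compactly supported in $(0,1)^2$ and vanishing near these points, such that*

$$|\partial_1\partial_2\varphi|\le1,\qquad\max\varphi\ge\frac{c\log^2n}{n\log\log n}.$$

*Consequently, every deterministic method that recovers such functions from $n$ point values has at least this worst-case uniform error.*

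**Proof:** Take the least $\mu$ with $n\le\mu K^\mu/64$. Then $\mu\asymp\log n$ and $K^\mu\asymp n/\mu$. Put $\varphi=g/(C_0K^\mu\log\mu)$.

For the last assertion, take the points that the method uses on the zero function. The method then cannot distinguish $\varphi$ from $-\varphi$. ■

## 5. Comparison with the nested dimensionality reduction scheme

The nested scheme is based on the identity

$$\varphi^*=\min_{y_1}\min_{y_2}\cdots\min_{y_N}\varphi(y_1,\dots,y_N),$$

with the variables taken in any fixed order. A *classical nested method* assigns a deterministic one-dimensional algorithm to each variable. An evaluation requested by an outer algorithm is carried out by solving the next subproblem. Each algorithm sees only the values, and possibly the derivatives, obtained in its own subproblem. The methods of [6] have this structure. The next theorem applies to them whenever their parameters are set so that accuracy $\varepsilon$ is guaranteed.

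**Theorem 5.1:** *Let $0<\varepsilon\le L_1$. The least worst-case number of trials of a classical nested method with accuracy $\varepsilon$ on $\mathcal F$ has order $\prod_i(L_i/\varepsilon)^{1/2}$.*

**Proof:** On $\varphi\equiv0$, all subproblems in the variable $y_i$ receive the same data. They therefore use the same nonempty set $Y_i$ of points, and the trial set is $Y_1\times\dots\times Y_N$.

Some open subinterval of $[0,1]$ of length $1/(2|Y_i|)$ misses $Y_i$. It supports a smooth negative bump of depth $cL_i|Y_i|^{-2}$ that depends on $y_i$ alone and belongs to $\mathcal F$. Hence $|Y_i|\ge c(L_i/\varepsilon)^{1/2}$.

Conversely, take the uniform grid with $\lceil(NL_i/\varepsilon)^{1/2}\rceil$ steps in the variable $y_i$. Multilinear interpolation on it has error at most $\varepsilon/8$, and the interpolant attains its minimum at a node. So the best node has the required accuracy. ■

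Apart from the logarithmic factors in (4), the classical nested scheme thus loses the factor

$$\prod_{i\le N/2}(L_{N+1-i}/L_i)^{1/2}.$$

Neither exact derivatives nor a different order of the variables removes this loss. Table 1 shows the result for the dimensions used in the multidimensional experiments of [6].

**Table 1.** Orders of the worst-case number of trials for $\varepsilon\le L_1^2/L_N$.

| $N$ | Best classical nested method | Upper bound of Theorem 3.2 | Ratio of the two bounds in (4) |
|---|---|---|---|
| 2 | $\sqrt{L_1L_2}\,\varepsilon^{-1}$ | $L_1\lambda^2\varepsilon^{-1}$ | $\log\lambda$ |
| 3 | $\sqrt{L_1L_2L_3}\,\varepsilon^{-3/2}$ | $L_1\sqrt{L_2}\,\varepsilon^{-3/2}$ | $1$ |
| 4 | $\sqrt{L_1L_2L_3L_4}\,\varepsilon^{-2}$ | $L_1L_2\lambda^3\varepsilon^{-2}$ | $\log^2\lambda$ |

The loss becomes a power of $1/\varepsilon$ when (2) is assumed for only some of the derivatives. For $0\le p\le N$, let $\mathcal G_p$ be the class of $1$-Lipschitz functions on $D$ whose derivatives $\partial_1\varphi,\dots,\partial_p\varphi$ exist and are $1$-Lipschitz.

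**Theorem 5.2:** *For all sufficiently small $\varepsilon$, the following statements hold.*

(1) *If $2p\ne N$, then $n(\mathcal G_p,\varepsilon)\asymp\varepsilon^{-\max(N/2,\,N-p)}$.*

(2) *If $2p=N$ and $\ell=\log(1/\varepsilon)$, then*

$$c\,\varepsilon^{-p}\ell^{p+1}/(\log\ell)^p\le n(\mathcal G_p,\varepsilon)\le C\varepsilon^{-p}\ell^{p+1}.$$

(3) *Every classical nested method with accuracy $\varepsilon$ on $\mathcal G_p$ needs at least $c\,\varepsilon^{-(N-p/2)}$ trials in the worst case.*

**Proof:** Suppose that $L_1=\dots=L_p\asymp1$ and $L_{p+1}=\dots=L_N\asymp1/\varepsilon$. Then (3) gives $P(\varepsilon)\asymp\varepsilon^{-\max(N/2,N-p)}$. Also, $\lambda=2$ unless $2p=N$, in which case $\lambda\asymp\ell$. It is therefore enough to transfer both bounds in (4) to $\mathcal G_p$ for constants of this form.

For the upper bound, let $T$ be the least integer with $N2^{-T}\le\varepsilon/4$. Run the algorithm with this $T$, with $L_i=1$ for $i\le p$, and with the formal values $L_i=\varepsilon4^T$ for $i>p$. Since $\varphi$ is $1$-Lipschitz, the first term of (8) has norm at most $\varepsilon/4$. For $i>p$, formula (6) gives $m_i(t)=t$ for all $t\le T$, so Lemma 3.1 is needed only for $i\le p$. The inequality $2^T\le CL_1/\varepsilon$ from (10) also holds. The proof of Theorem 3.2 now applies unchanged.

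For the lower bound, take $L_i=\theta$ for $i\le p$ and $L_i=\theta^2/\varepsilon$ for $i>p$, where $\theta=\theta(N)$ is small and $\varepsilon\le\theta$. Then $\varepsilon\le L_1^2/L_N$. The functions constructed in Theorems 4.1 and 4.4 are smooth on $\mathbb R^N$ and satisfy $|\varphi|\le C\varepsilon$ and $|\partial_i^2\varphi|\le L_N$. Taylor's formula with step $\sqrt{\varepsilon/L_N}$ gives

$$|\partial_i\varphi|\le C\sqrt{\varepsilon L_N}\le C\theta.$$

For small $\theta$, these functions belong to $\mathcal G_p$. This proves statements (1) and (2).

Statement (3) follows as in Theorem 5.1. For $i\le p$ one obtains $|Y_i|\ge c\varepsilon^{-1/2}$. For $i>p$, a bump in $y_i$ alone only has to be $1$-Lipschitz, which gives $|Y_i|\ge c/\varepsilon$. ■

For example, let $N=3$ and let two partial derivatives be Lipschitz. The optimal order is then $\varepsilon^{-3/2}$, the same as when all three are Lipschitz. A classical nested method needs at least $c\varepsilon^{-2}$ trials.

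## 6. Conclusion

The deterministic worst-case cost of global optimization under condition (2) has been estimated uniformly in the Lipschitz constants, for fixed dimension and $\varepsilon\le L_1^2/L_N$. In odd dimensions the exact order has been found, and it does not involve the constants above the median. In even dimensions those constants enter the bounds only through the logarithm of the ratio of the two medians, and the power of this logarithm is $1+N/2$.

Function values suffice for the upper bounds, and derivatives of any order cannot beat the lower bounds. When the constants differ widely, the classical nested scheme can be improved by an arbitrarily large factor.

A gap of $(\log\lambda)^{N/2}$ remains for even $N$. It comes from the $\sigma$ neighbouring types of boxes whose mixed derivatives may overlap in Step 4 of Lemma 4.3. Whether it can be removed is left open.

## References

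[1] F. Bachoc, T. Cesari and S. Gerchinovitz, *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*, arXiv:2102.01977, 2021.

[2] H.-J. Bungartz and M. Griebel, *Sparse grids*, Acta Numer. 13 (2004), pp. 147–269.

[3] Dinh Dũng, *Approximation by trigonometric polynomials of functions of several variables on the torus*, Math. USSR-Sb. 59 (1988), pp. 247–267.

[4] Dinh Dũng, V.N. Temlyakov and T. Ullrich, *Hyperbolic Cross Approximation*, Birkhäuser, Cham, 2018.

[5] V.P. Gergel, *A global optimization algorithm for multivariate functions with Lipschitzian first derivatives*, J. Global Optim. 10 (1997), pp. 257–281.

[6] V. Gergel and A. Goryachih, *Multidimensional global optimization using numerical estimates of objective function derivatives*, Optim. Methods Softw. (2019), doi:10.1080/10556788.2019.1630624.

[7] V.P. Gergel, V.A. Grishagin and A.V. Gergel, *Adaptive nested optimization scheme for multidimensional global search*, J. Global Optim. 66 (2016), pp. 35–51.

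[8] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput. 44 (2015), pp. 1573–1582.

[9] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[10] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics 1349, Springer, Berlin, 1988.

[11] E. Novak and K. Ritter, *Global optimization using hyperbolic cross points*, in *State of the Art in Global Optimization*, Kluwer, Dordrecht, 1996, pp. 19–33.

[12] S.A. Smolyak, *Quadrature and interpolation formulas for tensor products of certain classes of functions*, Soviet Math. Dokl. 4 (1963), pp. 240–243.

[13] R.G. Strongin and Y.D. Sergeyev, *Global Optimization with Non-convex Constraints: Sequential and Parallel Algorithms*, Kluwer, Dordrecht, 2000.

[14] M. Talagrand, *The small ball problem for the Brownian sheet*, Ann. Probab. 22 (1994), pp. 1331–1354.

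[15] V.N. Temlyakov, *An inequality for trigonometric polynomials and its application for estimating the entropy numbers*, J. Complexity 11 (1995), pp. 293–307.

[16] V.N. Temlyakov, *On two problems in the multivariate approximation*, East J. Approx. 4 (1998), pp. 505–514.

[17] G.W. Wasilkowski, *Some nonlinear problems are as easy as the approximation problem*, Comput. Math. Appl. 10 (1984), pp. 351–363.

[18] R. Zhao, *The instance-dependent price of certified Lipschitz optimization*, arXiv:2612.00986, 2026.
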